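# A Few Gibbs Classifiers Summarize a Source Domain: PAC-Bayesian Theorems for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a source domain must be kept in order to adapt a linear classifier to a later target domain with few labels. Suppose that the whole source posterior is kept as a PAC-Bayesian prior. Then about $k$ target labels suffice to compete with any posterior at Kullback-Leibler divergence $k$ from it.

Our first contribution is that, for every convex source loss, the linear span of $\tilde O(k^2)$ classifiers drawn from the source posterior gives the same guarantee, with $\tilde O(k^2)$ in place of $k$. The number of draws depends neither on the dimension nor on the size of the source sample, and nothing is assumed about either domain. A majority vote can require $e^{\Omega(k)}$ draws.

Our second contribution is that the square cannot be avoided. Every summary of $s$ bits requires $\tilde\Omega(k^2/\ln s)$ target labels in the worst case. Posterior draws attain this trade-off at all sizes from polynomial to exponential.

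Finally, the square disappears when sources and target come from a common log-concave environment. The span of $\tilde O(m)$ source classifiers and $m$ target labels then match, up to logarithms, the averaged learning curve of the Bayes rule that knows the environment.

## 1 Introduction

A hospital trains a diagnostic rule on its records, and must then delete them. Years later, a small clinic with different patients wants to adapt this rule from a few labeled cases. The hospital could not know which clinic would ask. What should it have kept?

The PAC-Bayesian study of domain adaptation was initiated by Germain et al. (2013, 2015). They bound the target risk of a Gibbs classifier, and specialize the bound to linear classifiers with an uninformative Gaussian prior. The first problem that they leave open is to find a prior suited to adaptation, in particular when a few target labels are available. They also ask for an extension to lifelong learning.

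A natural candidate is the posterior learned on the source. With this prior, the cost of a target is the divergence $k$ between a good target posterior and the source posterior, which can be far smaller than the dimension. But this prior is defined through the entire source sample. In practice one keeps a single classifier, an ensemble, or a Gaussian approximation. To our knowledge, no compact substitute was known to preserve a dimension-free polynomial dependence on $k$ for all sources and targets.

We show that a few independent draws from the source posterior are such a substitute, provided that their *weight vectors* are combined linearly. The target learner maps an example $x$ to $(w_1\cdot x,\dots,w_r\cdot x)$ and learns a linear classifier on these features. The table gives the resulting worst-case number of target labels, at constant accuracy and up to logarithmic factors.

| Kept from the source | Target labels | Reference |
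|---|---|---|
| the whole sample | $k$ suffice | Theorem 1 (known) |
| $k^2$ draws | $k^2$ suffice | Theorems 2 and 3 |
| $N$ draws, $k^5\le N\le e^k$ | $k^2/\ln N$ suffice | Corollary 1 |
| any $s$ bits | $k^2/\ln s$ are needed | Theorem 4 |

We assume no margin, no low-rank structure, no bound on a density ratio, and no asymptotic normality. We only use that a convex loss makes the source posterior log-concave. This lets us apply the recent solutions of Bourgain's slicing problem and of the Kannan–Lovász–Simonovits (KLS) conjecture.

Section 2 presents the setting and earlier work, and Section 3 recalls the PAC-Bayesian benchmark. Our main theorem is proved in Section 4 and turned into a learning algorithm in Section 5. Section 6 determines the trade-off between memory and target labels. Section 7 treats multiple sources. We discuss the assumptions in Section 8 and conclude in Section 9.

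## 2 Domain Adaptation Related Works

### 2.1 Notations and Setting

The input space is $X\subseteq\mathbb R^d\setminus\{0\}$ and the label set is $Y=\{-1,+1\}$. We identify a linear classifier with its weight vector $w$. Its risk on a domain $P$ over $X\times Y$, and the risk of the Gibbs classifier associated with a distribution $\rho$ on $\mathbb R^d$, are
$$R_P(w)=\Pr_{(x,y)\sim P}(y\,w\cdot x\le0),\qquad R_P(G_\rho)=\mathbf E_{w\sim\rho}R_P(w).$$

We are first given an arbitrary labeled source sample $S$. Later, a labeled sample $T=\{(x_i,y_i)\}_{i=1}^m$, with $m\ge2$, is drawn i.i.d. from a target domain $P_T$. Empirical risks on $T$ are denoted $R_T$.

Let $\pi_0$ be the standard Gaussian distribution, and let $\ell:\mathbb R\to[0,\infty]$ be convex. The *source posterior* is
$$\pi_S(dw)\ \propto\ \exp\Big(-\sum_{(x,y)\in S}\ell(y\,w\cdot x)\Big)\,\pi_0(dw),$$
whenever the right-hand side is nonzero. This covers positive multiples of the hinge loss, of the logistic loss, and of the loss $\Phi_{\rm cvx}$ of Germain et al. (2015). It also covers the *hard loss*, for which $\pi_S$ is $\pi_0$ conditioned on classifying $S$ correctly. In every case $\pi_S$ has a log-concave density.

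The letters $C,c$ denote positive universal constants that may change from line to line. The symbols $\tilde O,\tilde\Omega$ hide logarithmic factors in $k$, $m$ and $1/\delta$.

### 2.2 Summaries of a Source Domain

Many analyses of adaptation with target labels let the learner see both samples (Ben-David et al., 2010; Hanneke and Kpotufe, 2019). The closest works that keep less are the following.

**Source classifiers.** Hypothesis transfer regularizes toward given source classifiers. Its fast rates require that a combination of them is already good on the target (Kuzborskij and Orabona, 2017). Weight averaging is an empirical counterpart (Wortsman et al., 2022). Representation learning assumes that the tasks lie near a common low-dimensional subspace (Balcan et al., 2015; Tripuraneni et al., 2021). Here, the existence of a good combination is the conclusion.

**Approximate posteriors.** Gaussian approximations of $\pi_S$ are commonly used as priors (Kirkpatrick et al., 2017; Shwartz-Ziv et al., 2022). However, a log-concave distribution can be at divergence $\Omega(d)$ from every Gaussian, so a change of measure gives no dimension-free guarantee. Reweighting draws from $\pi_S$ to imitate a distribution at divergence $k$ typically takes $e^k$ draws (Chatterjee and Diaconis, 2018).

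**Random subspaces.** Gaussian projections preserve large margins (Arriaga and Vempala, 2006). Larsen et al. (2022) analyze training in uniformly random subspaces through Gordon's escape theorem. Our draws come from an arbitrary log-concave law, and our competitor is an arbitrary posterior, which need not have a margin.

**Memory.** Lower bounds are known for linear prediction in a stream (Dagan et al., 2019) and for continual learning (Chen et al., 2022). They do not relate the memory to the number of labels needed on a new domain.

## 3 PAC-Bayesian Theory with a Source Prior

Our benchmark is the following bound, in the form used by Germain et al. (2015).

**Theorem 1 (Catoni, 2007).** *For any domain $P_T$, any prior $\pi$, any $\eta>0$ and any $\delta\in(0,1]$, with probability at least $1-\delta$ over $T\sim(P_T)^m$, every $\rho$ satisfies*
$$R_{P_T}(G_\rho)\le\frac{\eta}{1-e^{-\eta}}\left[R_T(G_\rho)+\frac{\mathrm{KL}(\rho\|\pi)+\ln\frac1\delta}{\eta\,m}\right].$$

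The leading factor is at most $1+\eta$. A learner who still holds $S$ can take $\pi=\pi_S$ and minimize the bound over all posteriors. We want to compete with this minimum after $S$ has been discarded. Throughout, $k$ stands for $\mathrm{KL}(\rho\|\pi)$, which we assume finite.

## 4 PAC-Bayesian Theorems for a Sampled Source

Let $w_1,w_2,\dots$ be independent draws from a prior $\pi$ with a log-concave density, and let $V_j=\operatorname{span}(w_1,\dots,w_j)$. We first show that every posterior gives rise to classifiers with a margin, in a suitable local scale. We then show that few draws reproduce such a classifier in that scale.

### 4.1 Reduction to an Isotropic Prior

Fix $T$. The risk $R_T(w)$ depends only on the vector $(w\cdot x_i)_{i\le m}$, whose law under $\pi$ is log-concave. After an affine bijection of its supporting subspace, this law is *isotropic* on $\mathbb R^n$ for some $n\le m$: it has mean zero and identity covariance. These maps do not increase the KL-divergence, and they commute with affine combinations.

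As long as we only form affine combinations of the draws, we may therefore assume that $\pi$ is isotropic and log-concave on $\mathbb R^n$, and that
$$R_T(w)=\tfrac1m\,\#\{i:f_i(w)\le0\}$$
for nonconstant affine functions $f_1,\dots,f_m$. Lemmas 1 to 4 are stated in this setting. We write $\Pi_E$ for the orthogonal projection onto a subspace $E$.

### 4.2 From a Posterior to a Local Margin

**Definition 1.** A *cell* is a convex Borel set $W$ with $\pi(W)>0$. We write $\pi_W$ and $\rho_W$ for the conditional distributions on $W$, and $\kappa_W=\ln(1/\pi(W))$. We denote by $\mu_W$ the mean of $\pi_W$, and by $\sigma_W(f)$ the standard deviation of $f$ under $\pi_W$. A cell with $\rho(W)>0$ is *$\tau$-regular* if $|\rho_W(H)-\pi_W(H)|\le\tau$ for every closed halfspace $H$.

The measure $\pi_W$ is log-concave, whereas $\rho$ is arbitrary. The next lemma connects them. It is an entropy increment argument in the spirit of weak regularity (Frieze and Kannan, 1999).

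**Lemma 1.** *For any $\rho$ and any $\tau\in(0,\frac12]$, there are countably many disjoint $\tau$-regular cells that cover $\rho$-almost every point and satisfy $\sum_W\rho(W)\kappa_W\le k/\tau^2$.*

*Proof.* Deferred to Appendix B. ∎

Moving a classifier slightly toward the center of its cell creates a margin and barely increases its risk. The use of Grünbaum's inequality for the center follows Gilad-Bachrach et al. (2004).

**Lemma 2.** *For any $\rho$ and any $\theta\in(0,1]$, there is a set $\mathcal G$ with $\ln(1/\pi(\mathcal G))\le4(k+1)/\theta$ that has the following property. Every $w\in\mathcal G$ lies in a cell $W$ such that $\kappa_W\le1024(k+1)/\theta^3$ and*
$$\frac1m\,\#\Big\{i:\ f_i\big((1-\theta)w+\theta\mu_W\big)\le\tfrac{\theta}{30}\,\sigma_W(f_i)\Big\}\ \le\ (1+7\theta)\,R_T(G_\rho).\tag{1}$$

*Proof.* Apply Lemma 1 with $\tau=\theta/16$. Fix one of its cells $W$ and one function $f=f_i$. Put $a=f(\mu_W)-\sigma_W(f)/30$. The event counted in (1) is $A=\{w:(1-\theta)f(w)+\theta a\le0\}$. We claim that
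$$\rho_W(A)\le(1+3\theta)\,p,\qquad\text{where }p=\rho_W(f\le0).\tag{2}$$

If $a>0$, then $A\subseteq\{f\le0\}$ and (2) holds.

Suppose that $a\le0$, and let $F(t)=\pi_W(f\le t)$. By Lemma 5, $F$ is log-concave and $F(0)\ge F(a)\ge\frac13$. If $\theta<1$, then $A=\{f\le t\}$, where $(1-\theta)t+\theta a=0$. Hence
$$F(0)\ge F(t)^{1-\theta}F(a)^\theta\ge3^{-\theta}\,\pi_W(A).$$
The inequality between the outer terms also holds for $\theta=1$. Thus $\pi_W(A)\le(1+2\theta)F(0)$, and regularity gives
$$\rho_W(A)\le(1+2\theta)(p+\tau)+\tau\le(1+2\theta)p+\theta/4.$$
Since $p\ge\frac13-\tau\ge\frac14$, this proves (2).

Let $M(w)$ be the left-hand side of (1), for the cell $W$ that contains $w$. By (2), $\mathbf E_\rho M\le(1+3\theta)R_T(G_\rho)$. As $(1+\theta)(1+3\theta)\le1+7\theta$, Markov's inequality shows that (1) fails with $\rho$-probability at most $1/(1+\theta)\le1-\theta/2$. Likewise $\mathbf E_\rho\kappa_W\le256k/\theta^2$, so the bound on $\kappa_W$ fails with probability at most $\theta/4$.

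The set $\mathcal G$ on which both hold therefore has $\rho(\mathcal G)\ge\theta/4$. We conclude with the data processing inequality, which gives $k\ge\rho(\mathcal G)\ln(1/\pi(\mathcal G))-\ln2$. ∎

The scale $\sigma_W$ can be exponentially small in $\kappa_W$. The slicing theorem confines this effect to few directions.

**Lemma 3.** *There is a universal $c_0\in(0,1)$ such that every cell $W$ satisfies $\|\mu_W\|\le\kappa_W+2$ and has a subspace $E_W$, of dimension at most $\kappa_W$, with*
$$\sigma_W(f)\ge c_0\operatorname{dist}(\nabla f,E_W)\quad\text{for every affine }f.$$

*Proof.* We have $\pi_W\le e^{\kappa_W}\pi$. For a unit vector $u$, Lemma 5 gives $\pi_W(|u\cdot w|>t)\le\min\{1,e^{\kappa_W+1-t}\}$. Integrating over $t\ge0$ proves the first claim.

Let $L$ be the constant of Lemma 6 and put $c_0=1/(5eL)$. Let $E_W$ be spanned by the eigenvectors of the covariance of $\pi_W$ with eigenvalue below $c_0^2$. The inequality on $\sigma_W$ is then immediate.

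Let $j=\dim E_W$. The marginal of $\pi_W$ on $E_W$ has density at most $e^{\kappa_W}L^j$, so its differential entropy is at least $-\kappa_W-j\ln L$. Since Gaussians maximize entropy for a given covariance, this entropy is at most $j\ln(5c_0)=-j-j\ln L$. Hence $j\le\kappa_W$. ∎

### 4.3 Interpolation by a Few Draws

The affine hull of the draws can match a given point exactly on a small subspace, and approximately on the examples.

**Lemma 4.** *Fix $z\in\mathbb R^n$, a subspace $E$ and $\alpha\in(0,1]$. Suppose that*
$$r\ \ge\ C\big(\dim E+\alpha^{-2}(1+\|z\|^2)\ln(2m)\big).$$
*Then, with probability at least $\frac12$, the affine hull of $w_1,\dots,w_r$ contains a point $\hat z$ such that*
$$|f_i(\hat z)-f_i(z)|\le\alpha\operatorname{dist}(\nabla f_i,E)\quad\text{for all }i\le m.$$

*Proof.* Deferred to Appendix C. ∎

### 4.4 The Span of the Draws Competes with Every Posterior

We can now state our main result.

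**Theorem 2.** *For any prior $\pi$ with a log-concave density, any sample $T$ of size $m$, any posterior $\rho$ with $\mathrm{KL}(\rho\|\pi)=k$, and any $\eta,\delta\in(0,1]$, let*
$$r(k)=\Big\lceil C\,\eta^{-6}(1+k)^2\ln(2m)\ln\tfrac2\delta\Big\rceil.$$
*With probability at least $1-\delta$ over the draws,*
$$\min_{w\in V_{r(k)}}R_T(w)\ \le\ (1+\eta)\,R_T(G_\rho).$$

*Proof.* We use the reduction of Section 4.1. Let $\mathcal G$ be given by Lemma 2 with $\theta=\eta/7$.

The function $\phi=\operatorname{dist}(\cdot,\mathcal G)$ is $1$-Lipschitz and vanishes on $\mathcal G$. By Lemma 7, $\pi(\mathcal G)\le Ce^{-c\,\mathbf E_\pi\phi}$, and so $\mathbf E_\pi\phi\le C(k+1)/\theta$. With probability at least $\frac12$, the first draw $w_1$ is therefore within distance $C(k+1)/\theta$ of some $w'\in\mathcal G$.

Condition on such a $w_1$. Let $W$ be the cell of $w'$, and put
$$z=\mu_W+\frac{1-\theta}{\theta}\,(w'-w_1).$$
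By Lemmas 2 and 3, both $\|z\|$ and $\dim E_W$ are at most $C(k+1)/\theta^3$. Apply Lemma 4, with $E=E_W$ and $\alpha=c_0/30$, to the next $C\theta^{-6}(k+1)^2\ln(2m)$ draws. With probability at least $\frac12$, their affine hull contains $\hat z$ such that $|f_i(\hat z)-f_i(z)|\le\sigma_W(f_i)/30$ for all $i$.

Consider the affine combination $\hat w=(1-\theta)w_1+\theta\hat z$. Since $(1-\theta)w_1+\theta z=(1-\theta)w'+\theta\mu_W$, we have
$$f_i(\hat w)\ \ge\ f_i\big((1-\theta)w'+\theta\mu_W\big)-\tfrac\theta{30}\,\sigma_W(f_i).$$
Every error of $\hat w$ is thus counted in (1) for $w'$, and $R_T(\hat w)\le(1+\eta)R_T(G_\rho)$.

One block of draws succeeds with probability at least $\frac14$. Among $\lceil4\ln(2/\delta)\rceil$ independent blocks, at least one succeeds with probability at least $1-\delta$. ∎

The case of zero risk has a geometric reading. If an intersection of $m$ open halfspaces has mass $e^{-k}$ under a log-concave law, then the affine hull of $O((1+k)^2\ln m)$ random points meets it with constant probability. This holds in every dimension, even when none of these points is likely to lie in the set.

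## 5 Domain Adaptation Learning of Linear Classifiers

The algorithm has two steps.

1. On the source, draw $w_1,\dots,w_r$ from $\pi_S$, then discard $S$.
2. On the target, return the classifier $\hat w$ that minimizes, over $j\le r$ and $w\in V_j$,
$$(1+\eta)R_T(w)+C_1\,\frac{j\ln(4m)+\ln\frac1\delta}{\eta\,m},\tag{3}$$
where $C_1$ is the constant of Lemma 10.

The first step uses no information on the target, and the second does not need to know $k$. The guarantee has the form of Theorem 1.

**Theorem 3.** *For any source sample $S$, any convex source loss, any target domain $P_T$ and any $\eta,\delta\in(0,1]$, the following holds with probability at least $1-2\delta$ over the draws and $T\sim(P_T)^m$. For every $\rho$ whose divergence $k=\mathrm{KL}(\rho\|\pi_S)$ satisfies $r(k)\le r$,*
$$R_{P_T}(\hat w)\ \le\ (1+\eta)^2R_T(G_\rho)+C\,\frac{(1+k)^2\ln^2(2m)\ln\frac2\delta}{\eta^7\,m}.$$

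*Proof.* The draws are independent of $T$. Apply Lemma 10 to each $V_j$ with confidence $\delta2^{-j}$. With probability at least $1-\delta$, Expression (3) then bounds $R_{P_T}(w)$ for all $j$ and all $w\in V_j$.

Given $T$, choose $\rho$ with $r(k)\le r$ that minimizes, up to $1/m$, the quantity
$$(1+\eta)^2R_T(G_\rho)+C_1\,\frac{r(k)\ln(4m)+\ln\frac1\delta}{\eta\,m}.$$
This choice does not depend on the draws. By Theorem 2, with probability at least $1-\delta$, this quantity is at least the minimum of (3). The term $1/m$ is absorbed in $C$. ∎

**Using a kernel function.** The proofs use only the joint law of the $m$ values $w\cdot x_i$. They apply unchanged when $\pi_0$ is a Gaussian process with positive variance at every input, since the finite-dimensional marginals of $\pi_S$ remain log-concave.

## 6 The Trade-off between Memory and Target Labels

### 6.1 A Lower Bound for Every Summary

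One might hope that a better encoding of $S$ restores the linear dependence on $k$. We now rule this out.

**Definition 2.** For a random source sample $S$, a *summary of size $s$* is a random variable $Z$, computed from $S$ and independent randomness, whose mutual information with $S$ is at most $s$ bits.

Every string of $s$ bits qualifies. So does a list of $r$ exact draws from $\pi_S$, with $s=r\,\mathbf E\,\mathrm{KL}(\pi_S\|\pi_0)/\ln2$.

**Theorem 4.** *For any integers $d\ge2$ and $s\ge1$, there is a random pair $(S,P_T)$ in dimension $d+1$, with a fixed target marginal, that has the following properties for the hard loss.*

1. *There is always a posterior $\rho$ with $R_{P_T}(G_\rho)=0$ and $\mathrm{KL}(\rho\|\pi_S)\le C\sqrt{d\,\ln d\,\ln(2s)}$.*
2. *Every learner that receives a summary of size $s$ and at most $d/2$ labeled target examples has expected target risk at least $\frac18$.*
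3. *We always have $\mathrm{KL}(\pi_S\|\pi_0)\le Cd\ln d$.*

*Proof.* Deferred to Appendix D. ∎

The learner may be improper and computationally unbounded. Unlabeled target data do not help, since the marginal is known. Solving for $d$ shows that targets at divergence $k$ can require
$$\Omega\left(\frac{k^2}{\ln k\,\ln(2s)}\right)$$
labels. The exponent $2$ of Theorem 3 is therefore optimal among all summaries of size $\exp(k^{o(1)})$. By the third item, the bound also applies to any use of $N$ exact draws, with $s=O(Nd\ln d)$.

### 6.2 Posterior Draws Attain the Whole Trade-off

With a large pool of draws, the learner can select a few that already lean toward the target.

**Theorem 5.** *Let $\pi,T,\rho,\delta$ be as in Theorem 2, and suppose that*
$$N\ \ge\ \Big(C(1+k)^2\ln(2m)\ln\tfrac2\delta\Big)^2.\tag{4}$$
*With probability at least $1-\delta$ over $w_1,\dots,w_N$, some $w$ with $R_T(w)\le8R_T(G_\rho)$ lies in the span of the first $j_0$ draws and of $j_1$ other draws, where*
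$$j_0\le C\big(k+\ln(2m)\big)\ln\tfrac2\delta,\qquad j_1\le C\Big(1+\frac k{\ln N}\Big)^2\ln(2m).$$

*Proof.* Deferred to Appendix E. ∎

**Corollary 1.** *Let $\hat w$ minimize $R_T(w)+\frac1m[(j_0+j_1)\ln(2m)+j_1\ln N]$ over all $j_0,j_1\ge1$, all spans of the above form, and all $w$ in them. With probability at least $1-2\delta$, every $\rho$ that satisfies (4) also satisfies*
$$R_{P_T}(\hat w)\ \le\ C\,R_T(G_\rho)+C\Big(\ln N+\frac{k^2}{\ln N}\Big)\frac{\ln^2(2m)\ln\frac2\delta}{m}.$$

*Proof.* There are at most $N^{j_1}$ spans for each pair $(j_0,j_1)$. Apply Lemma 10 to each of them, with $\eta=1$ and confidence $\delta2^{-j_0-j_1}N^{-j_1}$. The risk of $\hat w$ is then at most $C$ times the minimized objective, plus $C\ln(1/\delta)/m$. We bound the objective with Theorem 5, choosing $\rho$ as in the proof of Theorem 3. ∎

For $N\le e^k$ the term $k^2/\ln N$ dominates, and it matches Theorem 4 up to logarithmic factors.

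## 7 Generalization to Multisource Domain Adaptation

The draws can also come from different source domains. As in lifelong learning (Baxter, 2000; Pentina and Lampert, 2014), suppose that tasks are generated by an unknown *environment* $\pi$. The source classifiers $w_1,\dots,w_r$ and the target classifier $w^*$ are independent draws from $\pi$. Target inputs follow an arbitrary fixed marginal $D_T$ and are labeled by $\operatorname{sgn}(w^*\cdot x)$.

Let $\mathcal B_t$ be the expected risk of the Bayes rule that knows $\pi$ and $D_T$ and has seen $t$ labeled target examples. No learner does better with $t$ examples.

Our learner knows the source classifiers exactly, each up to scale, and knows neither $\pi$ nor $D_T$. It finds the smallest $j\le r$ such that some $\hat w\in V_j$ classifies $T$ correctly, and returns $\hat w$. If there is no such $j$, it returns any classifier. This takes at most $r$ linear programs.

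**Theorem 6.** *For any environment $\pi$ with a log-concave density, any marginal $D_T$, and any $r\ge Cm\ln^4(2m)$,*
$$\mathbf E\,R_{P_T}(\hat w)\ \le\ \frac{C\ln^6(2m)}{m}\Big(1+\sum_{t=0}^{m-1}\mathcal B_t\Big).$$

*Proof.* Deferred to Appendix F. ∎

For example, if $\mathcal B_t\le a\,t^{-\beta}$ with $\beta\in(0,1]$, the learner has risk $\tilde O(a\,m^{-\beta}+1/m)$. Thus the quadratic cost is paid only on targets that are atypical for the prior. The number of sources does not depend on $d$, so it can be far too small to estimate the mean of $\pi$ in norm.

## 8 Discussions

### 8.1 Comparison with Majority Votes

Germain et al. (2015) mention the option of learning a target vote over source models. Votes cannot replace linear combinations in Theorem 2.

Take $d=2$, $\pi=\pi_0$ and $k\ge1$. Let $P_T$ be uniform on two unit vectors with opposite labels, whose angle is the fraction $e^{-k}$ of a full turn. The classifiers that are right on both have mass $e^{-k}$, so a posterior at divergence $k$ has zero risk. With probability at least $1-2re^{-k}$, each of $r$ draws gives the same label to both points. Every function of their predictions then has risk at least $\frac12$.

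### 8.2 The Role of Convexity

Without log-concavity, no small summary exists. Let $\pi$ be uniform on $N$ random sign vectors of $\mathbb R^d$, and let the target label the basis vectors according to one of them. Then $k=\ln N$. The last step of Appendix D shows that a summary of size $N/32$ and $d/2$ labels leave a risk of $\frac18$, however large $d$ is.

Convex losses are usually adopted for computational reasons. Here they also make the source posterior compressible.

### 8.3 Limitations

Our results use target labels, unlike the bounds of Germain et al. (2015). The exponents of $\eta$ and of the logarithms are not optimized, and Theorem 5 loses a constant factor on the risk. Minimizing (3) involves empirical risk minimization for halfspaces, which is hard in general when the sample is not separable.

The source samples of Theorem 4 are very large, since they describe a polytope that approximates a rounded convex body. For the span of the draws, however, the square already appears with a simple prior.

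Let $\pi\propto e^{-\|w\|_1}$. Let the target have standard Gaussian inputs, labeled by the sign of their first coordinate. The translate of $\pi$ by $ke_1$ has divergence at most $k$ and Gibbs risk at most $C\sqrt d/k$. A classifier with risk at most $\frac14$ must lie within $45^\circ$ of $e_1$. By symmetry $\mathbf E\|\Pi_{V_r}e_1\|^2\le r/d$, so $V_r$ contains such a classifier with probability at most $2r/d$. Taking $k$ to be a large multiple of $\sqrt d$ shows that $\Omega(k^2)$ draws are needed.

## 9 Conclusion and Future Work

For linear classifiers and convex source losses, we have determined the worst-case cost of discarding the source sample, up to logarithmic factors. With a summary of polynomial size, the PAC-Bayesian complexity $k$ of a target becomes $k^2$. The span of a few Gibbs classifiers achieves this, and no other summary does better. For targets that are typical of a log-concave environment, the loss is only polylogarithmic.

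Three questions remain. The first is whether sources of polynomial size admit much smaller summaries with an exponent below $2$. The second is the optimal dependence on $\eta$, which governs the rate on noisy targets. The third is whether the draws can be updated along a long sequence of domains without compounding the loss.

## Appendix A. Some Tools

Log-concavity is preserved by affine maps and by conditioning on a convex set (Prékopa, 1973).

**Lemma 5 (see Lovász and Vempala, 2007, Section 5).** *Let $Z$ be a real log-concave variable with mean $0$ and variance $1$. Its distribution function is log-concave, its density is at most $1$, $\Pr(Z\le0)\ge1/e$, and $\Pr(|Z|>t)\le e^{1-t}$.*

In particular, $\Pr(Z\le-\frac1{30})\ge\frac1e-\frac1{30}\ge\frac13$, and $\mathbf E|Z-t|\ge\frac14$ for every $t$.

We also use a consequence of Bernstein's inequality. Suppose that each of $\bar Z_1,\dots,\bar Z_m$ is an average of $r\ge\ln(2m)$ independent centered variables with the above tail bound. Then
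$$\mathbf E\max_i|\bar Z_i|\le C\sqrt{\ln(2m)/r}.\tag{5}$$

In Lemmas 6 to 9, $\pi$ is isotropic and log-concave on $\mathbb R^n$.

**Lemma 6 (slicing theorem; Klartag and Lehec, 2024).** *The density of $\pi$ is at most $L^n$, for a universal $L\ge1$.*

**Lemma 7 (KLS theorem; Bizeul et al., 2026).** *The Poincaré constant of $\pi$ is at most $C$. Hence, by Gromov and Milman (1983), every $1$-Lipschitz $\phi$ satisfies $\pi(|\phi-\mathbf E_\pi\phi|\ge t)\le Ce^{-ct}$.*

**Lemma 8 (Eldan and Lehec, 2014).** *For every seminorm $\nu$ and a standard Gaussian vector $g$, we have $\mathbf E_\pi\nu\le C\ln(2n)\,\mathbf E\,\nu(g)$.*

Eldan and Lehec prove this for norms under the thin-shell conjecture, which follows from Lemma 7. Seminorms follow by approximation. Since $n\le m$ in our applications, the earlier estimates of Klartag (2023) could replace Lemmas 6 and 7 at the cost of further powers of $\ln m$.

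**Lemma 9 (from McCann, 1997).** *For every cell $W$ and $t\in(0,1]$, there is a coupling $(a,a')$ of $\pi$ and $\pi_W$ such that the law of $(1-t)a+ta'$ is at most $e^{t\kappa_W}\pi$.*

*Proof.* Let $p$ be the density of $\pi$, let $\Theta$ be the Brenier map from $\pi$ to $\pi_W$, and put $\Theta_t=(1-t)\mathrm{Id}+t\Theta$. McCann shows that the image of $\pi$ under $\Theta_t$ has a density $p_t$, and that $p_t(\Theta_ta)\det D\Theta_t(a)=p(a)$ for $\pi$-almost every $a$. Since $D\Theta$ is positive semidefinite, $\det D\Theta_t\ge(\det D\Theta)^t$. Using the identity at $t$ and at $1$, and then log-concavity,
$$p_t(\Theta_ta)\le p(a)^{1-t}\big(e^{\kappa_W}p(\Theta a)\big)^t\le e^{t\kappa_W}p(\Theta_ta).\qquad∎$$

**Lemma 10 (relative deviation bound; Vapnik, 1998).** *There is a universal $C_1$ with the following property. Fix a subspace $V$ of dimension at most $j$, with $j\ge1$, and fix $\eta,\delta\in(0,1]$. With probability at least $1-\delta$ over $T\sim(P_T)^m$, every $w\in V$ satisfies*
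$$R_{P_T}(w)\le(1+\eta)R_T(w)+C_1\,\frac{j\ln(2m)+\ln\frac1\delta}{\eta\,m}.$$

## Appendix B. Proof of Lemma 1

We grow a binary tree with root $\mathbb R^n$, discarding the nodes of zero $\rho$-measure. Every remaining node is a cell, because $\rho\ll\pi$. If a node $W$ is not $\tau$-regular, choose a halfspace $H$ for which $p_W=\rho_W(H)$ and $q_W=\pi_W(H)$ differ by more than $\tau$. Split $W$ into $W\cap H$ and $W\setminus H$.

Truncate the tree at any finite depth. Let $\mathcal L$ be its leaves and $\mathcal I$ its internal nodes, and let $\mathrm{kl}$ denote the divergence between Bernoulli laws. Data processing, the chain rule and Pinsker's inequality give
$$k\ \ge\ \sum_{W\in\mathcal L}\rho(W)\ln\frac{\rho(W)}{\pi(W)}\ =\ \sum_{W\in\mathcal I}\rho(W)\,\mathrm{kl}(p_W\|q_W)\ \ge\ 2\tau^2\sum_{W\in\mathcal I}\rho(W).$$
By the chain rule for entropy,
$$\sum_{W\in\mathcal L}\rho(W)\ln\frac1{\rho(W)}\ \le\ \ln2\sum_{W\in\mathcal I}\rho(W)\ \le\ \frac k{2\tau^2}.$$
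Adding the two bounds yields $\sum_{W\in\mathcal L}\rho(W)\kappa_W\le k+k/(2\tau^2)\le k/\tau^2$.

The sum $\sum_{W\in\mathcal I}\rho(W)$ is the expected depth reached by $w\sim\rho$, and it is bounded uniformly over truncations. So $\rho$-almost every point reaches a leaf of the full tree. These leaves are $\tau$-regular. The bound passes to the limit because its terms are nonnegative. ∎

## Appendix C. Proof of Lemma 4

The argument is a dual form of the escape theorem (Gordon, 1988), proved in the manner of the small-ball method (Mendelson, 2015).

Let $F=E+\mathbb Rz$. Let $u_i$ be the unit vector along $\Pi_{F^\perp}\nabla f_i$, or $0$ if this projection vanishes. Define the polyhedron
$$Q=\{e\in F^\perp:\ |e\cdot u_i|\le\alpha\text{ for all }i\}.$$
Every $\hat z\in z+Q$ satisfies the conclusion, since $\operatorname{dist}(\nabla f_i,F)\le\operatorname{dist}(\nabla f_i,E)$.

Suppose that the affine hull of the draws misses $z+Q$. Disjoint polyhedra can be strictly separated, and a linear form bounded on one side on an affine subspace is constant there. So some affine function $g$ vanishes on all the draws and is positive on $z+Q$. Write
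$$g(w)=a+v\cdot w+\xi\cdot w,\qquad v\in F,\quad\xi\in F^\perp.$$
Since $g(z)=a+v\cdot z>0$, we may normalize so that $a^2+\|v\|^2=1$. Then $g(z)\le B$, where $B=\sqrt{1+\|z\|^2}$. As $Q=-Q$, positivity on $z+Q$ gives $|\xi\cdot e|\le B$ for all $e\in Q$. By the bipolar theorem in $F^\perp$,
$$\xi\in(B/\alpha)\operatorname{conv}\{\pm u_1,\dots,\pm u_m\}.$$

Let $\mathcal F$ be the deterministic class of all affine functions that satisfy this condition on $\xi$ and the normalization. Under $\pi$, a function $g\in\mathcal F$ has mean $a$ and a standard deviation $\sigma$ with $a^2+\sigma^2\ge1$. By Lemma 5, $\mathbf E_\pi|g|\ge\max\{|a|,\sigma/4\}\ge\frac15$. Failure therefore implies
$$\Delta:=\sup_{g\in\mathcal F}\Big|\mathbf E_\pi|g|-\frac1r\sum_{j=1}^r|g(w_j)|\Big|\ \ge\ \frac15.$$

Let $\epsilon_j$ be independent random signs. Symmetrization and contraction give
$$\mathbf E\Delta\ \le\ 4\,\mathbf E\Big\|\frac1r\sum_j\epsilon_j\,(1,\Pi_Fw_j)\Big\|+\frac{4B}\alpha\,\mathbf E\max_i\Big|\frac1r\sum_j\epsilon_j\,u_i\cdot w_j\Big|.$$
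By isotropy and (5),
$$\mathbf E\Delta\ \le\ 4\sqrt{\frac{\dim E+2}r}+\frac{CB}\alpha\sqrt{\frac{\ln(2m)}r}.$$
Under the assumption on $r$, this is at most $\frac1{10}$. By Markov's inequality, failure has probability at most $\frac12$. ∎

## Appendix D. Proof of Theorem 4

We attach many random spikes to a ball. They barely increase its volume, yet each of them makes one orthant unusually heavy.

**The convex body.** Let $N=32s$, and let $u_1,\dots,u_N$ be independent and uniform in $\{-1,1\}^d$. Let $B$ be the centered Euclidean ball of radius $\sqrt d$ in $\mathbb R^d$. Put
$$\Lambda=\sqrt{\frac{d}{8\ln(2N)}},\qquad A=\operatorname{conv}\{\pm\Lambda u_j\},\qquad K_0=\operatorname{conv}(B\cup A).$$
For $\omega$ uniform on the unit sphere, each $\omega\cdot u_j$ is $1$-subgaussian. Hence
$$\mathbf E_\omega\max_{a\in A}\omega\cdot a\le\Lambda\sqrt{2\ln(2N)}=\sqrt d/2.$$
The body $K_0$ is covered by the sets $(1-\frac ld)B+\frac{l+1}dA$ for $l=0,\dots,d-1$. Urysohn's inequality states that a convex body has at most the volume of the ball with the same mean width. It gives
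$$\frac{\operatorname{vol}K_0}{\operatorname{vol}B}\le\sum_{l=0}^{d-1}\Big(1+\frac{1-l}{2d}\Big)^d\le\sum_{l\ge0}e^{(1-l)/2}<5.$$
Choose a polytope $K$ with $K_0\subseteq K\subseteq2K_0$ and $\operatorname{vol}K\le5\operatorname{vol}B$. All its points have norm at most $2d$.

**Heavy orthants.** Let $O_j$ be the open orthant that contains $u_j$. Put $\lambda=\sqrt{2\ln(4d)}$ and $t=\lambda/\Lambda$. The coordinates of a uniform point of $B$ are $1$-subgaussian, so at least half of $B$ satisfies $\|z\|_\infty<\lambda$.

If $t\le\frac12$, the map $z\mapsto(1-t)z+t\Lambda u_j$ sends this half into $K\cap O_j$, and its Jacobian is $(1-t)^d\ge e^{-2td}$. If $t>\frac12$, then $B\cap O_j$ already has volume $2^{-d}\operatorname{vol}B\ge e^{-2td}\operatorname{vol}B$. In both cases,
$$\frac{\operatorname{vol}(K\cap O_j)}{\operatorname{vol}K}\ge\frac{e^{-2td}}{10},\qquad\text{with }\ td=4\sqrt{d\ln(4d)\ln(2N)}.\tag{6}$$

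**The two domains.** Write $w=(w_0,z)\in\mathbb R\times\mathbb R^d$ and $K=\{z:a_l\cdot z\le1\text{ for all }l\}$. Put $\beta=1/(2d\sqrt{d+1})$.

The sample $S$ consists of the inputs $(\beta,-a_l)$, all labeled $+1$. The classifiers that are right on $S$ form the cone $\{w_0>0,\ z/w_0\in\beta\operatorname{int}K\}$. This cone contains the set $\{1\le w_0\le2,\ \|z\|_\infty<\beta\}$, whose $\pi_0$-measure is at least $e^{-Cd\ln d}$. This proves the third item.

Draw $J$ uniformly in $\{1,\dots,N\}$. The target domain is uniform on the $d$ inputs $(0,e_i)$, with labels $u_{J,i}$.

Under $\pi_S$, the vector $\zeta=z/w_0$ has density proportional to $(1+\|\zeta\|^2)^{-(d+1)/2}$ on $\beta K$. Since $\|\zeta\|^2\le1/(d+1)$ there, this density varies by a factor at most $\sqrt e$. By (6), $\pi_S(z\in O_J)\ge e^{-2td}/20$. Conditioning $\pi_S$ on this event gives the posterior of the first item.

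**The summary.** We may reveal $J$ to the learner. The $u_j$ are independent, and $J$ is independent of them and of $Z$. Therefore, in nats,
$$I(u_J;Z\mid J)=\frac1N\sum_jI(u_j;Z)\le\frac{I(u_1,\dots,u_N;Z)}N\le\frac{s\ln2}N\le\frac1{32}.$$
By Pinsker's inequality, the law of $(J,Z,u_J)$ is within total variation $\frac18$ of the law in which $u_J$ is replaced by an independent uniform sign vector.

Under the latter law, a test input is absent from the target sample with probability at least $1-m/d\ge\frac12$. Its label is then an independent fair sign, so the expected risk is at least $\frac14$. Under the true law it is at least $\frac14-\frac18=\frac18$. ∎

## Appendix E. Proof of Theorem 5

We use the reduction of Section 4.1. Lemma 2 with $\theta=1$ gives a cell $W$ with $\kappa_W\le1024(k+1)$, such that $f_i(\mu_W)\le\sigma_W(f_i)/30$ for at most a fraction $8R_T(G_\rho)$ of the indices. It suffices to find an affine combination $\hat w$ of the required form with
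$$|f_i(\hat w)-f_i(\mu_W)|\le\sigma_W(f_i)/30\quad\text{for all }i.\tag{7}$$
Put $E=E_W$, $t=\min\{1,\ln N/(2\kappa_W)\}$ and $j=\lceil C_2\,t^{-2}\ln(2m)\rceil$, where $C_2$ is a large constant.

**Selecting draws.** By Lemma 9, the law of $(1-t)a+ta'$ is at most $\sqrt N\,\pi$. Rejection sampling therefore extracts independent points $s_1,s_2,\dots$ of this law from a stream of draws, accepting each draw with probability $N^{-1/2}$. With probability at least $\frac9{10}$, the first $j$ of them appear among $10j\sqrt N$ draws. On an enlarged probability space, write $s_l=(1-t)a_l+ta_l'$, where the pairs $(a_l,a_l')$ are independent copies of the coupling.

**Extrapolating.** Take $j$ further draws $g_1,\dots,g_j$, and denote averages by bars. Consider the affine combination
$$p=\frac1t\,\bar s-\frac{1-t}t\,\bar g=\bar a'+e,\qquad\text{where }e=\frac{1-t}t(\bar a-\bar g).$$
We have $\mathbf E\|\Pi_Ee\|^2\le2\dim E/(t^2j)$. Apply (5) to the averages $\bar a'$, $\bar a$ and $\bar g$, and then use Markov's inequality. For $C_2$ large enough, the following hold for all $i$ with probability at least $\frac9{10}$:
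$$|f_i(\bar a')-f_i(\mu_W)|\le\frac{\sigma_W(f_i)}{120},\qquad|\nabla f_i\cdot\Pi_{E^\perp}e|\le\frac{c_0}{120}\operatorname{dist}(\nabla f_i,E),\qquad\|\Pi_Ee\|^2\le\frac{\dim E}{\ln(2m)}.$$

**Correcting on $E$.** Condition on these events. Apply Lemma 4 with $\alpha=c_0/120$ to two fresh blocks, once with $z=0$ and once with $z=\Pi_Ee$. Each block needs $C(\kappa_W+\ln(2m))$ draws. With probability at least $\frac14$ both succeed, and give points $\hat z_0$ and $\hat z_1$. The affine combination $\hat w=p+\hat z_0-\hat z_1$ satisfies
$$\hat w-\mu_W=(\bar a'-\mu_W)+\Pi_{E^\perp}e+\hat z_0-(\hat z_1-\Pi_Ee).$$
By Lemma 3, the inner product of each of these four terms with $\nabla f_i$ is at most $\sigma_W(f_i)/120$ in absolute value. This proves (7).

**Counting.** One trial succeeds with probability at least $\frac8{10}\cdot\frac14=\frac15$. Run $\lceil5\ln(2/\delta)\rceil$ trials on disjoint draws, placing all the correction blocks first. These blocks form the first $j_0$ draws. A successful trial uses $j_1=2j$ other draws, and $1/t\le C(1+k/\ln N)$. The total number of draws is at most $C(1+k)^2\ln(2m)\ln(2/\delta)\sqrt N$, which is at most $N$ by (4). ∎

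## Appendix F. Proof of Theorem 6

Condition on the target inputs $x_1,\dots,x_m$, and use the reduction of Section 4.1, whose change of variables does not involve the labels. Up to a null set, the sign patterns on these inputs partition $\mathbb R^n$ into at most $2^m$ cells. The cell $W^*$ of $w^*$ equals $W$ with probability $\pi(W)$, independently of the source classifiers.

**Typical cells have a short mean.** Define the $1$-Lipschitz seminorm
$$\nu(w)=\max_{W:\,\mu_W\ne0}\ \frac{|w\cdot\mu_W|}{\|\mu_W\|\sqrt{1+\kappa_W}}.$$
Since $\sum_We^{-\kappa_W}=1$, a standard Gaussian vector $g$ satisfies, for $t\ge2$,
$$\Pr(\nu(g)>t)\le\sum_W2e^{-t^2(1+\kappa_W)/2}\le2e^{-t^2/2}.$$
Lemma 8 then gives $\mathbf E_\pi\nu\le C\ln(2m)$. By Jensen's inequality on each cell and Lemma 7, for a small enough $c$,
$$\sum_W\pi(W)\,e^{c\,\nu(\mu_W)}\le\mathbf E_\pi e^{c\,\nu}\le(2m)^C.$$
Moreover $\nu(\mu_W)\ge\|\mu_W\|/\sqrt{1+\kappa_W}$. By Markov's inequality, with probability at least $1-1/m$,
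$$\|\mu_{W^*}\|^2\le C(1+\kappa_{W^*})\ln^2(2m).\tag{8}$$
This replaces the quadratic bound of Lemma 3. In addition, $\Pr(\kappa_{W^*}>2m)\le2^me^{-2m}\le1/m$.

**The span meets the cell.** Fix a cell $W^*$ that satisfies (8) and $\kappa_{W^*}\le2m$. The functions $f_i$ defined by its labels are positive on $W^*$. Hence $f_i(\mu_{W^*})>\sigma_{W^*}(f_i)/30$, since otherwise Lemma 5 would give $\pi_{W^*}(f_i\le0)\ge\frac13$.

Apply Lemma 4 to $\lceil\log_2m\rceil$ independent blocks, with $z=\mu_{W^*}$, $E=E_{W^*}$ and $\alpha=c_0/30$. By Lemma 3, a successful block yields a classifier that is right on $T$. So, with probability at least $1-1/m$, the learner stops at an index
$$\hat\jmath\le C(1+\kappa_{W^*})\ln^4(2m)\le r.$$

**The risk.** Given $w^*$ and the source classifiers, $T$ is an i.i.d. sample. Apply Lemma 10 to each $V_j$, with $\eta=1$ and confidence $2^{-j}/m$. Outside an event of probability $1/m$, we get $R_{P_T}(\hat w)\le C\hat\jmath\ln(2m)/m$ whenever the learner stops. Accounting for the four exceptional events,
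$$\mathbf E\,R_{P_T}(\hat w)\le\frac4m+\frac{C\ln^5(2m)}m\,\big(1+\mathbf E\,\kappa_{W^*}\big).$$

Finally, $\mathbf E\,\kappa_{W^*}$ is the entropy of the $m$ labels given the inputs. Let $h$ be the binary entropy. As in Haussler et al. (1994), the chain rule and the concavity of $h$ bound this entropy by $\sum_{t<m}h(\mathcal B_t)$. Since $h(p)\le p\ln m+1/m$ for all $p\in[0,1]$, we obtain $\mathbf E\,\kappa_{W^*}\le1+\ln m\sum_{t<m}\mathcal B_t$, and the theorem follows. ∎
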